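# On the Proof of Pseudo-Posterior Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walker and Hjort showed that, for independent and identically distributed data, the pseudo-posterior built from the square-rooted likelihood is almost surely Hellinger consistent at an exponential rate, provided the prior gives positive mass to every Kullback–Leibler neighbourhood of the true density. We prove this by computing one expectation and applying the strong law of large numbers to one fixed density. The usual lower bound for the normalising constant is not needed. The argument also covers other fractional powers and Schwartz's theorem, and an example shows that its exponent for the square root is the best possible in general.

**Keywords:** Bayes nonparametrics, consistency, fractional posterior, Hellinger distance, Kullback–Leibler support.

## 1. Introduction

A basic question about a Bayesian density estimate is whether the posterior settles on the density which generated the data. Schwartz (1965) obtained weak consistency for every prior that charges all Kullback–Leibler neighbourhoods of that density. Barron, Schervish and Wasserman (1999), henceforth BSW, showed that this is not enough for Hellinger consistency. Walker and Hjort (2001), henceforth WH, then found that it becomes enough when the likelihood is replaced by its square root. Their Theorem 1 is the subject of this paper. For later developments see Zhang (2006), Xing and Ranneby (2008), Bhattacharya, Pati and Yang (2019) and Bariletto and Walker (2026).

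The proofs known to us treat the pseudo-posterior as a ratio and establish two almost sure estimates. The numerator is shown to be exponentially small, by Markov's inequality and the Borel–Cantelli lemma. The denominator is shown not to be. The second estimate is the more delicate, since it involves a whole neighbourhood of densities, each with its own exceptional set in the strong law.

WH take this estimate from Lemmas 3 and 4 of BSW. That route applies the strong law to every density in the neighbourhood, exchanges the null sets by Fubini's theorem, and finishes with Fatou's lemma. The shortest alternative we know conditions the prior on the neighbourhood and uses Jensen's inequality. One then checks that the prior-averaged log-likelihood ratio is integrable, computes its mean, and applies the strong law to it; see Ghosal and van der Vaart (2017, Chapter 6). The finite-sample bounds of Zhang and of Bhattacharya et al. hold in expectation or in probability, and need a further argument to give an almost sure statement.

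We show that the second estimate can be omitted. If the pseudo-posterior mass is multiplied by the root likelihood ratio of a density $g$, and $g$ is integrated out under the prior, then the denominator cancels. The calculation ordinarily made for the numerator alone therefore yields a single, non-random, good density $g$. The strong law for this $g$ completes the proof.

The ingredients have precedents. The formula for the mean of the root likelihood ratio is the one used by WH. Passing from a prior average to prior-almost every parameter goes back to Doob (1949). Choi and Ramamoorthi (2008, Lemma 5.1) select one member of a Kullback–Leibler neighbourhood in this way, for a different purpose.

The closest work is that of Kleijn (2017). His Lemma 2.2 bounds a prior average of expected true posterior masses by testing errors, and his Example 3.2 changes measure from a single density by the law of large numbers. His consistency result, Theorem 4.2, makes the change of measure from a local prior mixture, which again calls for a lower bound on an integrated likelihood. The step we have not found elsewhere is to sum over the sample size first and then fix one density, so that no mixture has to be bounded from below.

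We use the notation of WH. The observations $x_1,x_2,\ldots$ are independent with density $f_0$. The symbols $\mathrm E$ and "a.s." refer to their joint law. The prior $\Pi$ is a probability measure on a set of densities, and $(f,x)\mapsto f(x)$ is finite and jointly measurable. Put

$$H(f)^2=\int(\sqrt f-\sqrt{f_0})^2,\qquad D(f)=\int f_0\log(f_0/f),\qquad R_n(f)=\prod_{i=1}^n\frac{f(x_i)}{f_0(x_i)},$$

and

$$A_\varepsilon=\{f: H(f)>\varepsilon\},\qquad K_\eta=\{f: D(f)\le\eta\}.$$

The set $A_\varepsilon$ is empty for $\varepsilon\ge\sqrt2$, so we take $0<\varepsilon<\sqrt2$ throughout. *Condition (A)* is that $\Pi(K_\eta)>0$ for all $\eta>0$.

Two standard results are used. Tonelli's theorem allows sums and integrals of non-negative terms to be taken in any order. The strong law says that averages of independent, identically distributed, integrable variables converge a.s. to their mean. In particular, $n^{-1}\log R_n(g)\to-D(g)$ a.s. for any fixed $g$ with $D(g)<\infty$.

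Section 2 contains the proof. Section 3 gives two further uses of the argument and shows that the exponent is sharp.

## 2. Consistency from a single density

The pseudo-posterior is

$$Q^n(A)=\frac{1}{L_n}\int_A R_n^{1/2}(f)\,\Pi(\mathrm df),\qquad L_n=\int R_n^{1/2}(g)\,\Pi(\mathrm dg).$$

By independence,

$$\mathrm E\,R_n^{1/2}(f)=\Big\{\int\sqrt{ff_0}\Big\}^n=\{1-\tfrac12H(f)^2\}^n. \tag{1}$$

Hence $\mathrm E L_n\le1$, and $L_n$ is a.s. finite. If $L_n=0$ we set $Q^n(A)=1$; this will turn out to have probability zero. In either case, clearing the denominator gives, a.s.,

$$\int Q^n(A)\,R_n^{1/2}(g)\,\Pi(\mathrm dg)=\int_A R_n^{1/2}(f)\,\Pi(\mathrm df). \tag{2}$$

**Theorem 1.** *Assume condition (A), and let $\rho=1-\frac12\varepsilon^2$. For every $\delta<-\log\rho$,*

$$e^{n\delta}\,Q^n(A_\varepsilon)\to0\quad\text{a.s.}$$

**Proof.** Choose $\eta>0$ with $\rho e^{\delta+\eta}<1$, and define

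$$S(g)=\sum_{n\ge1}e^{n\delta}Q^n(A_\varepsilon)\cdot e^{n\eta}R_n^{1/2}(g).$$

By Tonelli's theorem, (2) and (1),

$$\int\mathrm E\,S(g)\,\Pi(\mathrm dg)=\sum_{n\ge1}e^{n(\delta+\eta)}\int_{A_\varepsilon}\{1-\tfrac12H(f)^2\}^n\,\Pi(\mathrm df)\le\sum_{n\ge1}(\rho e^{\delta+\eta})^n<\infty.$$

Since $\Pi(K_\eta)>0$, some $g\in K_\eta$ has $\mathrm E\,S(g)<\infty$. Fix this $g$. The series $S(g)$ converges a.s., so its terms tend to zero. Their second factor, $e^{n\eta}R_n^{1/2}(g)$, tends to infinity a.s., by the strong law and $D(g)<2\eta$. So their first factor tends to zero a.s. ∎

Since $-\log\rho>\frac12\varepsilon^2$, this includes the bound obtained by WH, that $Q^n(A_\varepsilon)<e^{-n\delta}$ a.s. for large $n$ whenever $\delta<\frac12\varepsilon^2$. The sets $A_\varepsilon$ are nested, so taking rational $\varepsilon$ and $\delta$ gives one null set for all values.

The theorem also shows that $Q^n$ is proper, a fact for which WH appeal to Lemma 1 of BSW. With $\delta=0$ it gives $Q^n(A_\varepsilon)<1$, and hence $L_n>0$, a.s. for large $n$. But $L_n=0$ implies $L_{n+1}=0$, so a.s. $L_n>0$ for every $n$.

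The second theorem of WH concerns the estimator $f^n(x)=\int f(x)\,Q^n(\mathrm df)$, and follows in the usual way.

**Theorem 2.** *Under condition (A), $H(f^n)\to0$ a.s.*

**Proof.** The map $f\mapsto H(f)^2=2-2\int\sqrt{ff_0}$ is at most $2$, and the square root is concave. Thus

$$H(f^n)^2\le\int H(f)^2\,Q^n(\mathrm df)\le\varepsilon^2+2Q^n(A_\varepsilon).$$

Apply Theorem 1 and let $\varepsilon\downarrow0$ along a sequence. ∎

**Remark.** The cancellation has a Bayesian reading. Write $a(f)=\int\sqrt{ff_0}$. Then $Q^n$ is the true posterior for the model with densities $\sqrt{ff_0}/a(f)$ and the prior proportional to $a(f)^n\,\Pi(\mathrm df)$. The expectation of (2) says that this posterior averages to its prior. That prior already gives exponentially small mass to $A_\varepsilon$.

## 3. Illustrations

The proof of Theorem 1 uses little about $Q^n(A_\varepsilon)$ or the power $\frac12$. To state what it gives in general, let

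$$d=\inf\{\eta>0:\Pi(K_\eta)>0\},$$

so that condition (A) is the case $d=0$.

**Theorem 3.** *Suppose $d<\infty$. Let $\lambda$, $r$ and $C$ be positive constants, and let $\xi_n\ge0$ be statistics satisfying*

$$\mathrm E\Big\{\xi_n\int R_n^\lambda(g)\,\Pi(\mathrm dg)\Big\}\le Cr^n\quad\text{for all }n.$$

*Then $\limsup n^{-1}\log\xi_n\le\log r+\lambda d$ a.s.*

**Proof.** Take $c<-\log r$ and $\eta>d$. By Tonelli's theorem, the mean of $\sum_ne^{nc}\xi_nR_n^\lambda(g)$ is $\Pi$-integrable in $g$. It is therefore finite for some $g\in K_\eta$. For this $g$ the terms are a.s. bounded, and the strong law gives $\limsup n^{-1}\log\xi_n\le-c+\lambda\eta$ a.s. Let $c\uparrow-\log r$ and $\eta\downarrow d$ along sequences. ∎

Below we keep the convention that a posterior mass equals one if its denominator vanishes.

**3.1 Other powers.** For $0<\lambda<1$, let $Q^n_\lambda(\mathrm df)\propto R_n^\lambda(f)\,\Pi(\mathrm df)$, and put $\gamma=2\min(\lambda,1-\lambda)$. The function $f^\lambda f_0^{1-\lambda}$ equals $(ff_0)^{\gamma/2}h^{1-\gamma}$, where $h$ is either $f$ or $f_0$. Hölder's inequality then gives

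$$\mathrm E\,R_n^\lambda(f)=\Big\{\int f^\lambda f_0^{1-\lambda}\Big\}^n\le\{1-\tfrac12H(f)^2\}^{\gamma n}.$$

If $d<\infty$, Theorem 3 with $\xi_n=Q^n_\lambda(A_\varepsilon)$ yields

$$\limsup n^{-1}\log Q_\lambda^n(A_\varepsilon)\le\gamma\log(1-\tfrac12\varepsilon^2)+\lambda d\quad\text{a.s.}$$

Under condition (A) this is Hellinger consistency for every fractional power, an extension indicated by WH and proved by Xing and Ranneby (2008). When $d>0$ it still gives concentration for any $\varepsilon$ that makes the right side negative.

**3.2 True posteriors.** Let $\Pi^n(\mathrm df)\propto R_n(f)\,\Pi(\mathrm df)$, and assume condition (A). Suppose there are tests $\phi_n=\phi_n(x_1,\ldots,x_n)\in[0,1]$ such that $\phi_n\to0$ a.s. and

$$\int_A\mathrm E_f(1-\phi_n)\,\Pi(\mathrm df)\le Cr^n$$

for some $0<r<1$, where $\mathrm E_f$ denotes expectation for data drawn from $f$. Take $\xi_n=(1-\phi_n)\Pi^n(A)$. The denominator cancels as before:

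$$\mathrm E\Big\{\xi_n\int R_n(g)\,\Pi(\mathrm dg)\Big\}=\int_A\mathrm E\{(1-\phi_n)R_n(f)\}\,\Pi(\mathrm df)\le Cr^n.$$

Since $\Pi^n(A)\le2\xi_n$ a.s. for large $n$, Theorem 3 with $\lambda=1$ gives $\limsup n^{-1}\log\Pi^n(A)\le\log r$ a.s. This is the theorem of Schwartz (1965), in its form with exponentially powerful tests.

**3.3 Sharpness of the exponent.** The following prior is in the spirit of the counter-example of BSW. Fix $\varepsilon$, put $\rho=1-\frac12\varepsilon^2$, and let $f_0$ be uniform on $[0,1]$. For each integer $m>\rho^{-2}$, let $k_m$ be the largest integer strictly below $\rho^2m$.

A draw from level $m$ is obtained by dividing $[0,1]$ into $m$ equal cells, choosing $k_m$ of them uniformly at random, and taking the uniform density $f$ on their union. Such an $f$ lies in $A_\varepsilon$, because $\int\sqrt{ff_0}=(k_m/m)^{1/2}<\rho$. Let $\Pi$ give mass $\frac12$ to $f_0$ and mass $w/m^2$ to level $m$, where $w$ makes the total one. Condition (A) holds.

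Take $n>2/\rho^2$ and $m=n^2$. The data occupy some number $j\le n$ of the cells. A draw from level $m$ includes all of these with probability

$$\prod_{i=0}^{j-1}\frac{k_m-i}{m-i}\ge\Big(\frac{k_m-n}{m}\Big)^n\ge\Big(\rho^2-\frac2n\Big)^n,$$

and it then has $R_n^{1/2}(f)=(m/k_m)^{n/2}\ge\rho^{-n}$. Consequently

$$U_n=\int_{A_\varepsilon}R_n^{1/2}(f)\,\Pi(\mathrm df)\ge wn^{-4}\Big(\rho-\frac2{n\rho}\Big)^n.$$

Now $Q^n(A_\varepsilon)=U_n/(\frac12+U_n)\ge\min(U_n,\frac12)$. Together with Theorem 1 this gives

$$n^{-1}\log Q^n(A_\varepsilon)\to\log(1-\tfrac12\varepsilon^2)\quad\text{a.s.}$$

So for no $\varepsilon$ can the constant $-\log\rho$ in Theorem 1 be increased under condition (A) alone.

## 4. Discussion

The proof of Theorem 1 consists of (1), one use of Tonelli's theorem, and the strong law for one sequence. The earlier almost sure proofs described in Section 1 use all three, and add a lower bound for $L_n$ by the Fatou or Jensen argument. Here nothing takes the place of that bound except the observation that an integrable function is finite somewhere on a set of positive measure. The larger exponent is incidental, since the calculation of WH also gives it if $1-x$ is not replaced by $e^{-x}$.

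The choice of $g$ is not constructive, and the proof gives no bound on the sample size at which the exponential decay begins. Contraction rates require quantitative information on the prior mass near $f_0$, as in Zhang (2006) and Bhattacharya et al. (2019), and we have not considered them.
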